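# The Bias-Variance-Expressivity Trade-off

Claude

*Autonomous unpublished manuscript*

**Keywords:** Machine Learning, Bias-Variance Trade-off, Entropic Expressivity, Metric Entropy

**Abstract:** Flexible learning algorithms are believed to pay for their flexibility with variance. We determine how bias, variance and entropic expressivity constrain one another, for all algorithms at once. Let the targets form any convex class whose metric entropy $h(\varepsilon)$ grows regularly with exponent below two. In standard models of classification, regression and density estimation, statistical bias $b$, variance $v\le b^2$ and expressivity $H$ can be attained from $n$ examples if and only if, up to constant factors, $v\ge h(b)/n$ and $H\ge h(b)\log(2b^2/v)$. The bias-variance trade-off is therefore unavoidable on every such class, and $n$ times the least variance has the order of the least expressivity. The two cannot be minimized together, since lower variance requires higher expressivity. The variance law can fail without convexity, and for convex classes of any exponent at least two.

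## 1 INTRODUCTION

An algorithm that learns many different targets must respond to its training data, and so it also responds to noise in that data. Lauw et al. (2019) measured responsiveness by *entropic expressivity*, the entropy of an algorithm's averaged outcome distribution. They proved that a predisposition toward a fixed target limits this entropy. They closed by suggesting that their result is a kind of bias-variance trade-off, with expressivity in the role of variance. This raises two questions. Is the bias-variance trade-off a law that binds every algorithm? If so, is expressivity what variance measures?

We answer both for convex classes of targets. Let $h$ be the metric entropy of the class, and suppose that it grows regularly with exponent below two. Every algorithm with statistical bias at most $b$ and variance at most $v\le b^2$ satisfies
$$v\gtrsim \frac{h(b)}{n}\qquad\text{and}\qquad \text{expressivity}\gtrsim h(b)\log\frac{2b^2}{v},$$
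and these are the only constraints. The least variance and the least expressivity of a *problem* are thus governed by the same quantity. For an individual *algorithm* they pull in opposite directions: each halving of the variance costs, on average, order $h(b)$ more bits of expressivity.

## 2 RELATED WORK

Geman et al. (1992) argued that all nonparametric methods face a bias-variance dilemma. Experiments with overparametrized models have put this in doubt (Belkin et al., 2019; Neal, 2019). Minimax theory does not settle the matter, since it determines only the sum of squared bias and variance (Yang and Barron, 1999).

The closest work is that of Derumigny and Schmidt-Hieber (2023), which builds on Low (1995). They prove trade-offs for all estimators in several specific models. For integrated bias and variance they treat Sobolev balls in white noise, by reducing to estimators with additional symmetry. They also show that bias and variance need not balance in sparse models. Our variance bound extends their integrated trade-off to every convex class with regular entropy exponent below two. Kur et al. (2023) study the variance of one algorithm, least squares, over general convex classes. Zhu and Lafferty (2015) determine how total risk depends on output length for Sobolev ellipsoids. We know of no earlier determination of the joint trade-off among all three quantities.

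Several ideas in our proofs come from elsewhere. Lemma A.1 is a Cramér–Rao inequality in Hellinger form, like those of Derumigny and Schmidt-Hieber. Theorem 5.2 uses a discrete variant of the decomposition of Gaussian width by metric projections due to Pathak and Zhivotovskiy (2026), who build on Chatterjee (2014). The expressivity bound combines the Dvoretzky–Milman theorem with a topological argument in the tradition of DeVore et al. (1989). Our algorithm joins the stable encoding of Cohen et al. (2022) to subsample averaging (Bühlmann and Yu, 2002). The exponent two also appears in the comparison of entropy with volume by Milman and Pisier (1987).

## 3 SEARCH FRAMEWORK

### 3.1 The Search Problem

We use the search framework of Montañez (2017), with a geometry added so that variance is defined. The **search space** $\Omega$ is a real separable Hilbert space. The unknown **target** $f$ lies in a compact class $K\subset\Omega$. The **information resource** $F$ consists of $n$ independent examples with density $p_f$. Throughout, we assume that for some constant $L$,
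$$L^{-1}\|f-g\|\le\|\sqrt{p_f}-\sqrt{p_g}\|_2\le L\|f-g\|\qquad(f,g\in K).\tag{1}$$
Our lower bounds use only the second inequality. Condition (1) holds, with the usual $L^2$ norm, in the following models:

- classification with labels $Y=\pm1$, where $f(X)=\mathbb E[Y\mid X]$ and $|f|\le1/2$;
- regression with Gaussian noise and uniformly bounded $f$;
- estimation of densities that are bounded above and away from zero;
- white noise, where an example is $f\in\ell^2$ with independent standard Gaussians added to its coordinates.

The **metric entropy** is $h(\varepsilon)=\log N(K,\varepsilon)$, where $N(K,\varepsilon)$ is the least number of closed $\varepsilon$-balls centered in $K$ that cover $K$. Logarithms are natural. A set is $\varepsilon$-*separated* if its points are more than $\varepsilon$ apart. A maximal $\varepsilon$-separated subset of $K$ has at least $e^{h(\varepsilon)}$ points.

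### 3.2 The Search Algorithm

Given $F$, a search algorithm induces an averaged distribution $\overline P_F$ on $\Omega$. We regard one draw from $\overline P_F$ as its output. An algorithm $\mathcal A$ is therefore any measurable map from $F$ and an independent random seed to $\Omega$. Its output need not lie in $K$, and its running time is unrestricted.

### 3.3 Measuring Performance

We measure performance by $\operatorname{Risk}(\mathcal A)=\sup_{f\in K}\mathbb E_f\|\mathcal A-f\|^2$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $L$ and on the stated entropy parameters, but never on $n,b,v$ or $\mathcal A$. The symbol $\asymp$ denotes equality up to such constants.

## 4 BIAS AND EXPRESSIVITY

This section defines the three quantities and states the earlier results that we use.

**Definition 4.1 (Statistical Bias and Variance).** Let $m(f)=\mathbb E_f\mathcal A$ be the mean output on target $f$. Then
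$$B(\mathcal A)=\sup_{f\in K}\|m(f)-f\|,\qquad V(\mathcal A)=\sup_{f\in K}\mathbb E_f\|\mathcal A-m(f)\|^2 .$$

Hence $\max(B^2,V)\le\operatorname{Risk}\le B^2+V$. Statistical bias is an error, whereas the bias of Lauw et al. is an advantage over uniform sampling. An algorithm with $B\le b$ and $V\le b^2$ hits the ball of radius $3b$ around the true target with probability at least $3/4$, so it strongly favors that target set in their sense.

**Definition 4.2 (Entropic Expressivity).** A finitely supported prior $\pi$ on $K$ induces a distribution $\mathcal D_\pi$ over information resources. We take the worst case of the expressivity of Lauw et al.,
$$H(\mathcal A)=\sup_\pi H\big(\mathbb E_{F\sim\mathcal D_\pi}[\overline P_F]\big),$$
where the Shannon entropy of a non-discrete distribution is infinite.

Let $G$ be a standard Gaussian vector in $\mathbb R^d$. The *Gaussian complexity*, or width, of a bounded set $T\subset\mathbb R^d$ is $w(T)=\mathbb E\sup_{x\in T}\langle G,x\rangle$. For a finite subset of $\Omega$, it is computed in the affine hull.

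**Theorem 4.1 (Gaussian Inequalities; see Boucheron et al., 2013; Vershynin, 2018).**

1. *(Sudakov)* If $T$ contains $M$ points that are $\varepsilon$-separated, then $w(T)\ge c\varepsilon\sqrt{\log M}$.
2. *(Dudley)* $w(T)\le C\int_0^\infty\sqrt{\log N(T,\varepsilon)}\,d\varepsilon$.
3. *(Poincaré and concentration)* If $g$ is $r$-Lipschitz, then $\operatorname{Var}g(G)\le\mathbb E\|\nabla g(G)\|^2$ and $\Pr(|g(G)-\mathbb Eg(G)|>t)\le2e^{-t^2/(2r^2)}$.
4. *(Chevet–Gordon)* If $\Gamma$ is a $j\times d$ standard Gaussian matrix and $\|x\|\le\rho$ on $T$, then $\mathbb E\sup_{x\in T}\|\Gamma x\|\le w(T)+\rho\sqrt j$.

**Theorem 4.2 (Selection from a Finite Family; Birgé, 2006).** For every finite family $\mathcal P$ of densities there is an estimator $\hat p\in\mathcal P$ which, given $n$ independent examples from any density $p$, satisfies
$$\mathbb E\|\sqrt{\hat p}-\sqrt p\|_2^2\le C\Big(\min_{q\in\mathcal P}\|\sqrt q-\sqrt p\|_2^2+\frac{1+\log|\mathcal P|}{n}\Big).$$

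## 5 MAIN RESULTS

We first compare variance with entropy without any assumption on the growth of $h$. We then give the full trade-off and show that its hypotheses are needed. All proofs are in the Appendix.

**Theorem 5.1 (Low Variance with Finite Expressivity).** *Let $K$ be any compact class. Let $0<b\le1$, $0<v\le b^2$ and $k=h(cb)+1$. If $nv\ge Ck$, then some algorithm with finitely many possible outputs has*
$$B(\mathcal A)\le b,\qquad V(\mathcal A)\le v,\qquad H(\mathcal A)\le Ck\log(2b^2/v).$$

Thus variance can be driven down at rate $1/n$ while the bias is held fixed. The next definition records the best possible coefficient.

**Definition 5.1 (Variance Cost).** Let $\kappa(b)$ be the infimum of $nV(\mathcal A)$ over all sample sizes $n\ge1$ and all algorithms with $B(\mathcal A)\le b$.

**Theorem 5.2 (Complexity Bounded by Variance).** *Let $K$ be convex. Every finite $T\subset K$ of diameter at most $r$ satisfies*
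$$w(T)\le64L\int_0^r\sqrt{\kappa(b)}\,db .$$
*Consequently, for each $0<\alpha<2$, as $b\to0$,*
$$\kappa(b)=O(b^{-\alpha})\iff h(b)=O(b^{-\alpha}).$$

This is Dudley's inequality with variance in place of entropy. A convex class that can be learned with low variance must be small, even if the algorithms that do so use enormous samples. To compare the two quantities at every scale, we ask that entropy grow at a steady rate.

**Definition 5.2 (Regular Class).** The class $K$ is *regular* if there are $0<\beta\le\alpha<2$, $A_0\ge1$ and $0<\varepsilon_0\le1$ such that $h(\varepsilon_0)>0$ and
$$A_0^{-1}(\rho/\varepsilon)^\beta\le\frac{h(\varepsilon)}{h(\rho)}\le A_0(\rho/\varepsilon)^\alpha\qquad(0<\varepsilon\le\rho\le\varepsilon_0).$$

This holds when $h(\varepsilon)\asymp\varepsilon^{-\alpha}$ with $0<\alpha<2$, which is known as the Donsker regime, and it allows logarithmic factors. Examples include Hölder and Sobolev balls on $[0,1]^d$ of smoothness above $d/2$, and bounded monotone functions on $[0,1]$. Bounded convex functions on $[0,1]^d$ qualify for $d\le3$ (Guntuboyina and Sen, 2013).

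**Theorem 5.3 (Bias-Variance-Expressivity Trade-off).** *Let $K$ be convex and regular. There are $c,C,b_0>0$ such that the following hold for all $n\ge1$, $0<b\le b_0$ and $v>0$.*

*(i) If an algorithm has $B(\mathcal A)\le b$ and $V(\mathcal A)\le v$, then*
$$v\ge c\,h(b)/n.$$

*(ii) If in addition $v\le b^2$, then*
$$H(\mathcal A)\ge c\,h(b)\log(2b^2/v).$$

*(iii) Conversely, if $Ch(b)/n\le v\le b^2$, then some algorithm has $B(\mathcal A)\le b$, $V(\mathcal A)\le v$ and $H(\mathcal A)\le C\,h(b)\log(2b^2/v)$.*

Part (i) applies to interpolating, overparametrized and ensemble methods alike. The reason for part (ii) is that the mean output moves continuously as the target moves, and must sweep out a set of dimension of order $h(b)$. An algorithm with low variance has to follow its mean through that set at resolution $\sqrt v$. The proof bounds the mutual information between target and output, so it is also informative for continuous outputs. Table 1 summarizes the result.

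**Table 1:** Least expressivity at statistical bias $b$, when $n\ge Ch(b)/b^2$.

| Variance allowed | Order of least expressivity |
|---|---|
| $b^2$ | $h(b)$ |
| $v$ between $Ch(b)/n$ and $b^2$ | $h(b)\log(2b^2/v)$ |
| $Ch(b)/n$ | $h(b)\log(nb^2/h(b))$ |
| below $c\,h(b)/n$ | no algorithm exists |

**Corollary 5.4 (Variance, Expressivity and Balance).** *Let $K$ be convex and regular. For small $b$,*
$$\kappa(b)\asymp h(b)\asymp\inf\{H(\mathcal A):n\ge1,\ \operatorname{Risk}(\mathcal A)\le b^2\}.$$
*If $h(\varepsilon)\asymp\varepsilon^{-\alpha}$, then every sequence of algorithms with risk $O(n^{-2/(2+\alpha)})$, the minimax rate, has*
$$B^2\asymp V\asymp n^{-2/(2+\alpha)}.$$

The first statement gives a precise sense in which expressivity is variance. The second says that every rate-optimal algorithm must balance squared bias against variance. Our last theorem marks the limits of these laws.

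**Theorem 5.5 (Sharpness of the Hypotheses).** *Parts (i) and (ii) concern classification, small $\varepsilon$, and $n\ge16\varepsilon^{-2-\alpha}$.*

*(i) For every $\alpha\ge2$ there is a convex class with $h(\varepsilon)\asymp\varepsilon^{-\alpha}$ on which some algorithm has $B\le3\varepsilon$ and $nV\le C\varepsilon^{-2}(\log\frac1\varepsilon)^{-2/\alpha}$.*

*(ii) For every $\alpha>0$ there is a star-shaped class with $h(\varepsilon)\asymp\varepsilon^{-\alpha}$ on which some algorithm has $B\le3\varepsilon$ and $nV\le3$.*

*(iii) In white noise there is a convex class with $h(\varepsilon)\asymp\varepsilon^{-2/3}$ on which $B\le b\le1/(4\sqrt n)$ forces $nV\ge c/b$.*

Taking $\varepsilon=(16/n)^{1/(2+\alpha)}$ in (i) or (ii) gives a rate-optimal algorithm whose variance is a vanishing fraction of the minimax risk. So convexity cannot be dropped, and the threshold two is exact. Part (iii) shows that Theorem 5.3(iii) cannot be extended to all $v>b^2$.

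## CONCLUSION

For regular convex classes, we have determined up to constants which combinations of statistical bias, variance and entropic expressivity are attainable when the variance budget is at most the squared bias budget. No algorithm escapes the bias-variance trade-off on these classes, and the cost in variance is set by the expressivity that the problem demands. An algorithm approaches that least variance only by becoming more expressive.

Our bounds concern the worst target in the class, so they leave room for better behavior on particular targets. When the variance budget far exceeds the squared bias, our variance bound still holds but need not be tight. We do not determine the frontier in that range.

## APPENDIX

A *polytope* $Q$ is the convex hull of a finite set. We identify its affine hull with $\mathbb R^d$, placing the origin in $Q$. The nearest-point map $\Pi_Q:\Omega\to Q$ is $1$-Lipschitz. We write $\operatorname{sd}(Z)^2=\mathbb E\|Z-\mathbb EZ\|^2$ and
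$$T_\rho=\{x-y:x,y\in Q,\ \|x-y\|\le\rho\}.$$
For $a\in Q$ and $\tau>0$, completing the square gives
$$Z_{a,\tau}:=\Pi_Q(a+\tau G)=\arg\max_{x\in Q}\Big[\langle G,x\rangle-\frac{\|x-a\|^2}{2\tau}\Big].\tag{2}$$

**Lemma A.1 (Variance controls the derivative of the mean).** *Let $Q\subset K$ be a polytope and let $V(\mathcal A)\le v<\infty$. Then $m$ is Lipschitz on $Q$. Its orthogonal projection $u=(u_1,\dots,u_d)$ onto $\mathbb R^d$ satisfies $\sum_i\|\nabla u_i\|^2\le4L^2nv$ almost everywhere in $Q$.*

*Proof.* Let $\xi_f$ be the square root of the joint density of $F$ and the seed. Squared Hellinger distance is subadditive over products, so (1) gives $\|\xi_f-\xi_g\|_2\le L\sqrt n\|f-g\|$. We have
$$m(g)-m(f)=\int(\mathcal A-m(f))(\xi_g+\xi_f)(\xi_g-\xi_f).\tag{3}$$
With $\Delta=\|m(g)-m(f)\|$, Cauchy–Schwarz gives $\Delta\le(2\sqrt v+\Delta)L\sqrt n\|f-g\|$. So $\Delta\le4L\sqrt{nv}\|f-g\|$ whenever $L\sqrt n\|f-g\|\le1/2$. Subdividing segments shows that $m$ is Lipschitz.

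By Rademacher's theorem, which holds for Hilbert-valued maps, both $u$ and $\xi$ are differentiable at almost every interior point $f$. Fix such an $f$, and let $\mathcal A_i$ be coordinate $i$ of the projected output.

As $g\to f$, the functions $(\mathcal A_i-u_i(f))\xi_g$ stay bounded in $L^2$. They converge weakly to $(\mathcal A_i-u_i(f))\xi_f$, as is seen by testing against the dense family of functions on whose support $\mathcal A_i$ is bounded. Thus (3) gives, for every unit vector $e$,
$$\partial_eu_i(f)=2\int(\mathcal A_i-u_i(f))\,\xi_f\,\partial_e\xi_f\le2L\sqrt{n\operatorname{Var}_f\mathcal A_i}.$$
Maximize over $e$, square, and sum over $i$. ∎

**Lemma A.2 (Every algorithm bounds the spread of a projected Gaussian).** *Let $Q\subset K$ be a polytope. If some algorithm has $B(\mathcal A)\le b$ and $V(\mathcal A)\le v$, then for all $a\in Q$ and $\tau>0$,*
$$\operatorname{sd}(Z_{a,\tau})\le b+2L\tau\sqrt{nv}.$$

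*Proof.* Let $u$ be as in Lemma A.1, so that $\|u(x)-x\|\le b$ on $Q$. Let $U$ have a smooth density with compact support in the interior of $Q$. For $0<\eta<1$, put $u^\eta(x)=\mathbb E\,u((1-\eta)x+\eta U)$. This map is smooth near $Q$ and tends to $u$ uniformly as $\eta\to0$. By Jensen's inequality, $\sum_i\|\nabla u^\eta_i\|^2\le4L^2nv$ at every point of $Q$.

The vector $Z=Z_{a,\tau}$ is a $\tau$-Lipschitz function of $G$. Applying the Poincaré inequality to each coordinate of $u^\eta(Z)$ gives $\operatorname{sd}(u^\eta(Z))^2\le4L^2nv\tau^2$. Let $\eta\to0$ and use $\operatorname{sd}(Z)\le\operatorname{sd}(u(Z))+b$. ∎

**Lemma A.3 (A polytope whose width comes from large scales).** *Let $K$ be convex and regular, and put $\gamma=1-\alpha/2$. There is a constant $\eta\in(0,1)$ with the following property. For every small $b$, there are a polytope $Q\subset K$ of diameter at most $r=b/\eta$ and an integer $j\ge\max(1,c\,h(b))$ such that $w=w(Q)$ satisfies*
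$$w\ge26\,r\sqrt j,\tag{4}$$
$$w(T_\rho)+\rho\sqrt j\le\frac{w}{32}\Big(\frac\rho b\Big)^\gamma\qquad(0<\rho\le b).\tag{5}$$

*Proof.* Put $\varphi(r)=r\sqrt{h(r)}$. By regularity there is a constant $\theta\in(0,1/2)$ with $h(\theta r)\ge2h(r/2)$ for all $r\le\varepsilon_0$. Take a maximal $\theta r$-separated subset of $K$, and cover $K$ by $e^{h(r/2)}$ balls of radius $r/2$. One ball contains at least $e^{h(\theta r)-h(r/2)}\ge e^{h(r)}$ of the separated points. Let $Q$ be their convex hull. Sudakov's inequality gives $w\ge c_0\varphi(r)$.

The set $T_\rho\subset K-K$ has $N(T_\rho,\varepsilon)\le e^{2h(\varepsilon/4)}$, and one ball covers it when $\varepsilon\ge\rho$. Since $\alpha<2$, Dudley's inequality gives, for $\rho\le\varepsilon_0$,
$$w(T_\rho)\le C\sqrt{h(\rho)}\int_0^\rho(4\rho/\varepsilon)^{\alpha/2}\,d\varepsilon\le C_0\varphi(\rho).$$

Fix $\eta\in(0,1)$ with $(C_0+1)\sqrt{A_0}\,\eta^\gamma\le c_0/32$. Set $r=b/\eta$ and $j=\lfloor\min(1,(c_0/26)^2)\,h(r)\rfloor$. Then (4) holds. Regularity gives $h(r)\to\infty$ as $b\to0$ and $h(r)\ge c\,h(b)$, so $j\ge\max(1,c\,h(b))$ for small $b$.

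For $\rho\le b$ we have $j\le h(\rho)$. The left side of (5) is therefore at most
$$(C_0+1)\varphi(\rho)\le(C_0+1)\sqrt{A_0}\,(\rho/r)^\gamma\varphi(r)\le\frac w{32}(\rho/b)^\gamma.\qquad∎$$

**Lemma A.4 (Separated means force expressivity).** *If $V(\mathcal A)\le v$ and $m(K)$ contains $M$ points that are $4\sqrt v$-separated, then $H(\mathcal A)\ge\frac34\log M-\log2$.*

*Proof.* Draw the target uniformly from $M$ corresponding members of $K$. With probability at least $3/4$, the output lies within $2\sqrt v$ of its mean, and then it identifies the target. By Fano's inequality, the mutual information between target and output is at least $\frac34\log M-\log2$. The entropy of the output is at least this large. ∎

### Proof of Theorem 5.1 (Low Variance with Finite Expressivity)

Let $\varepsilon\le1$, to be fixed below. Let $\mathcal N\subset K$ be an $\varepsilon$-net of size $e^{h(\varepsilon)}$, and put $k=h(\varepsilon)+1$. Write $x_f$ for a net point within $\varepsilon$ of $f$.

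By Theorem 4.2 and (1), a block of $n_0=\lceil k/\varepsilon^2\rceil$ examples yields an estimate $\hat x\in\mathcal N$ with $\mathbb E_f\|\hat x-x_f\|^2\le\rho^2$. Here $\rho=C_1\varepsilon$ for a constant $C_1\ge1$. Choose $\varepsilon=b/(9C_1)$, so that $\rho=b/9$.

The Johnson–Lindenstrauss lemma gives a map $J:\mathcal N\to\mathbb R^j$, with $j\le Ck$, such that
$$\tfrac12\|x-y\|\le\|Jx-Jy\|\le\|x-y\|\qquad(x,y\in\mathcal N).$$
By Kirszbraun's theorem, its inverse extends to a $2$-Lipschitz map $\psi:\mathbb R^j\to\Omega$.

Put $M=\lceil b^2/v\rceil$ and $\delta=\rho/\sqrt M$. Let $\Lambda$ be a $\delta$-net of the union of the balls of radius $\rho$ around the points of $J\mathcal N$. By the usual volume bound, we may take $|\Lambda|\le e^{h(\varepsilon)}(3\sqrt M)^j$.

The algorithm computes $\hat x$ on each of $M$ disjoint blocks, and averages the vectors $J\hat x$ to get $\bar z$. It rounds $\bar z$ to a nearest point $\hat z\in\Lambda$ and outputs $\psi(\hat z)$. It needs $Mn_0\le Ck/v\le n$ examples, and
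$$H(\mathcal A)\le\log|\Lambda|\le Ck\log(2b^2/v).$$

Let $\mu=\mathbb E_f\bar z$. Then $\|\mu-Jx_f\|\le\rho$ and $\mathbb E_f\|\bar z-\mu\|^2\le\delta^2$. Some point of $\Lambda$ lies within $\delta$ of $\mu$, so $\|\hat z-\mu\|\le2\|\bar z-\mu\|+\delta$. The variance is therefore at most
$$\mathbb E_f\|\psi(\hat z)-\psi(\mu)\|^2\le36\delta^2\le v.$$
Finally,
$$\|m(f)-f\|\le6\delta+\|\psi(\mu)-x_f\|+\varepsilon\le6\rho+2\rho+\rho=b.\qquad∎$$

### Proof of Theorem 5.2 (Complexity Bounded by Variance)

We may assume that the integral is finite. We may also assume $\kappa>0$, by adding a positive constant to $\kappa$ and letting it tend to zero at the end. Let $Q$ be the convex hull of $T$, and define
$$\Phi(\tau)=\max_{a\in Q}\ \mathbb E\max_{x\in Q}\Big[\langle G,x\rangle-\frac{\|x-a\|^2}{2\tau}\Big].$$
Then $0\le\Phi(\tau)\le\tau d/2$, and $\Phi(\tau)\to w(T)$ as $\tau\to\infty$.

Let $a$ attain the maximum and let $Z=Z_{a,\tau}$. By (2),
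$$\Phi(\tau)\le\mathbb E\langle G,Z\rangle-\frac{\operatorname{sd}(Z)^2}{2\tau}.$$
Using the center $\mathbb EZ\in Q$ and the point $x=Z$ gives $\Phi(\tau/2)\ge\mathbb E\langle G,Z\rangle-\operatorname{sd}(Z)^2/\tau$. So by Lemma A.2, for every $b>0$,
$$\Phi(\tau)-\Phi(\tau/2)\le\frac{\operatorname{sd}(Z)^2}{2\tau}\le\frac{b^2}\tau+4L^2\tau\,\kappa(b).\tag{6}$$

Put $r_i=2^{-i}r$. Let $t_0=\infty$, and let $t_i=r_i/(2L\sqrt{\kappa(r_i)})$ for $i\ge1$. As $\kappa$ is nonincreasing, the $t_i$ decrease to zero.

For $t_{i+1}\le\tau<t_i$, the increment in (6) is at most $2r_i^2/\tau$. This follows by taking $b=r_i$ when $i\ge1$, and from $\operatorname{sd}(Z)\le r$ when $i=0$. The integer powers of two in this range of $\tau$ together contribute at most
$$\frac{4r_i^2}{t_{i+1}}=32L\,r_{i+1}\sqrt{\kappa(r_{i+1})}\le64L\int_{r_{i+2}}^{r_{i+1}}\sqrt{\kappa(b)}\,db .$$
The increments over all integer powers of two sum to $w(T)$, which proves the inequality.

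Now suppose $\kappa(b)=O(b^{-\alpha})$ with $0<\alpha<2$. For small $r$, every finite subset of $K$ in a ball of radius $r$ has width $O(r^{1-\alpha/2})$. By Sudakov's inequality, such a subset has at most $\exp(O(r^{-\alpha}))$ points if it is $r/2$-separated. Hence $h(r/2)\le h(r)+O(r^{-\alpha})$, and summing over dyadic scales gives $h(r)=O(r^{-\alpha})$.

Conversely, Theorem 5.1 with large $n$ and $v=Ck/n$ gives $\kappa(b)\le C(h(cb)+1)$. ∎

### Proof of Theorem 5.3 (Bias-Variance-Expressivity Trade-off)

Part (iii) follows from Theorem 5.1 and regularity. For the other parts, take $Q,r,j,w$ from Lemma A.3.

**Part (i).** Let $\tau=r^2/w$, and let $Z=Z_{a,\tau}$ for any $a\in Q$. By (2),
$$\mathbb E\langle G,Z-\mathbb EZ\rangle=\mathbb E\langle G,Z\rangle\ge w-\frac{r^2}{2\tau}=\frac w2 .$$
Let $S=\max_{x\in T_b}\langle G,x\rangle\ge0$. This is a $b$-Lipschitz function of $G$, so the Poincaré inequality and (5) give
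$$(\mathbb ES^2)^{1/2}\le w(T_b)+b\le w/32.$$
The segment from $\mathbb EZ$ to $Z$ lies in $Q$. Shortening it to length at most $b$ shows that
$$\langle G,Z-\mathbb EZ\rangle\le S\,\big(1+\|Z-\mathbb EZ\|/b\big).$$
Take expectations and apply Cauchy–Schwarz. This gives $w/2\le(w/32)(1+\operatorname{sd}(Z)/b)$, so $\operatorname{sd}(Z)\ge15b$. By Lemma A.2 and (4),
$$\sqrt{nv}\ge\frac{7b}{L\tau}=\frac{7bw}{Lr^2}\ge\frac{182\,\eta}{L}\sqrt j .$$
Since $j\ge c\,h(b)$, part (i) follows.

**Part (ii).** We find a $4\sqrt v$-separated subset of $m(K)$ of size $M$, where
$$\log M\ge c\,h(b)\log(2b^2/v).\tag{7}$$
Lemma A.4 then proves the claim. Its term $\log2$ is absorbed because $h(b)\to\infty$ as $b\to0$.

Suppose first that $b^2/16\le v\le b^2$. The map $m$ sends a maximal $6b$-separated subset of $K$ to a $4b$-separated set of the same size. So $\log M\ge h(6b)\ge c\,h(b)$, which gives (7). From now on, assume $\delta:=4\sqrt v\le b$. Write $\mathbb B$ for the unit ball of $\mathbb R^j$.

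*Step 1: a linear image of $Q$ contains a ball.* This is the Dvoretzky–Milman argument. Let $\Gamma$ be a $j\times d$ standard Gaussian matrix, and let $s(y)=\max_{x\in Q}\langle y,\Gamma x\rangle$. For a unit vector $y$, concentration gives
$$\Pr(|s(y)-w|>w/8)\le2e^{-w^2/(128r^2)}.$$
The unit sphere has a $1/8$-net of at most $17^j$ points. By (4) and a union bound, $|s-w|\le w/8$ on the whole net with probability at least $3/4$.

On this event, sublinearity shows that the maximum $s^*$ of $s$ on the sphere satisfies $s^*\le9w/8+s^*/8$. So $s^*\le9w/7$, and $s(y)\ge7w/8-s^*/8\ge w/2$ for all unit $y$. As $s$ is the support function of $\Gamma Q$,
$$\Gamma Q\supseteq(w/2)\mathbb B.\tag{8}$$
By the Chevet–Gordon inequality, (5) and Markov's inequality, each of the bounds
$$\sup_{x\in T_b}\|\Gamma x\|\le\frac w8,\qquad\sup_{x\in T_\delta}\|\Gamma x\|\le\frac w8\Big(\frac\delta b\Big)^\gamma\tag{9}$$
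also holds with probability at least $3/4$. Fix a matrix $\Gamma$ satisfying (8) and (9).

*Step 2: the mean outputs fill a smaller ball.* Let $\tilde m=\Pi_Q\circ m:Q\to Q$. This map is continuous by Lemma A.1, and $\tilde m(x)-x\in T_b$.

Cover $(w/2)\mathbb B$ by finitely many open balls of radius $w/8$, with centers $y_i\in(w/2)\mathbb B$. By (8), choose $x_i\in Q$ with $\Gamma x_i=y_i$. For a continuous partition of unity $(\lambda_i)$ subordinate to the cover, put $\sigma(y)=\sum_i\lambda_i(y)x_i\in Q$. Then $\|\Gamma\sigma(y)-y\|\le w/8$.

By (9), the continuous map $\Psi=\Gamma\circ\tilde m\circ\sigma$ satisfies $\|\Psi(y)-y\|\le w/4$. For $z\in(w/4)\mathbb B$, the map $y\mapsto z+y-\Psi(y)$ therefore sends $(w/2)\mathbb B$ into itself. By Brouwer's theorem it has a fixed point, at which $\Psi(y)=z$. Hence
$$\Gamma\tilde m(Q)\supseteq(w/4)\mathbb B .$$

*Step 3: counting.* Take a maximal $\delta$-separated subset of $\tilde m(Q)$, of size $M$. It is a $\delta$-net of $\tilde m(Q)$. By (9) and Step 2, $M$ balls of radius $(w/8)(\delta/b)^\gamma$ cover $(w/4)\mathbb B$. Comparing volumes gives
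$$M\ge\big(2(b/\delta)^\gamma\big)^j\ge\Big(\frac{b^2}{4v}\Big)^{\gamma j/2}.$$
As $b^2/(4v)\ge4$, this yields $\log M\ge(\gamma j/5)\log(2b^2/v)$. Since $\Pi_Q$ is $1$-Lipschitz, the $M$ corresponding points of $m(Q)$ are also $\delta$-separated. This proves (7). ∎

### Proof of Corollary 5.4 (Variance, Expressivity and Balance)

Parts (i) and (iii) of Theorem 5.3 give $\kappa(b)\asymp h(b)$. Risk at most $b^2$ implies $B\le b$ and $V\le b^2$, so part (ii) gives $H\ge c\,h(b)$. Part (iii), with bias $b/2$ and variance $b^2/4$, gives the matching upper bound.

Now let $\rho_n=n^{-2/(2+\alpha)}$. Part (iii) with $v=b^2=C\rho_n$ attains risk $O(\rho_n)$. Any sequence of algorithms with this risk has $B^2=O(\rho_n)$ and $V=O(\rho_n)$. For large $n$, part (i) with $b$ decreasing to $B$ gives
$$(B^2)^{\alpha/2}\,V\ge c/n=c\,\rho_n^{\alpha/2}\rho_n.$$
So both $B^2$ and $V$ are at least a constant multiple of $\rho_n$. ∎

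### Proof of Theorem 5.5 (Sharpness of the Hypotheses)

**Parts (i) and (ii).** Let $X$ be uniform on $\{\pm1\}^{\mathbb N}$, so that the functions $e_i(x)=x_i$ are orthonormal. For $i\ge1$, put $a_i=\frac12(\log(i+2))^{-1/\alpha}$, and define
$$K_\alpha=\Big\{\sum_i\theta_ie_i:\ \sum_i|\theta_i|/a_i\le1\Big\}.$$
Let $S_\alpha$ consist of the members with at most one nonzero coefficient. Both classes are compact and satisfy $|f|\le1/2$. We use $K_\alpha$ for (i) and $S_\alpha$ for (ii). Convex hulls of this kind are classical examples in entropy theory (Carl et al., 1999).

*Entropy.* The points $a_ie_i$ with $a_i>2\varepsilon$ are $2\varepsilon$-separated, and there are at least $\exp((4\varepsilon)^{-\alpha})-3$ of them. So $h(\varepsilon)\ge c\varepsilon^{-\alpha}$ for both classes.

Let $I=\{i:a_i>\varepsilon\}$, so that $\log|I|\le\varepsilon^{-\alpha}$. Deleting the coefficients outside $I$ moves any target by at most $\varepsilon$. For $S_\alpha$, this gives $h(2\varepsilon)\le\log(C|I|/\varepsilon)\le C\varepsilon^{-\alpha}$. For $K_\alpha$ with $\alpha\ge2$, the truncated class has width
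$$\mathbb E\max_{i\in I}a_i|G_i|\le C\max_{i\in I}a_i\sqrt{\log(i+2)}\le C\varepsilon^{1-\alpha/2}.$$
Sudakov's inequality then gives $h(2\varepsilon)\le C\varepsilon^{-\alpha}$.

*Algorithm.* We use soft thresholding (Donoho and Johnstone, 1994). Let $\bar\theta_i$ be the sample mean of $YX_i$, which is unbiased for $\theta_i$. Output $\sum_{i\in I}\hat\theta_ie_i$, where
$$\hat\theta_i=\operatorname{sign}(\bar\theta_i)\,(|\bar\theta_i|-t_i)_+ .$$
Take $t_i=\varepsilon^2/a_i$ for $K_\alpha$, and $t_i=\varepsilon$ for $S_\alpha$. In both cases, the assumption on $n$ gives $nt_i^2\ge16a_i^{-\alpha}\ge16\log(i+2)$ for $i\in I$. Also $\sum_{i\in I}\min(\theta_i^2,t_i^2)\le\varepsilon^2$. For $K_\alpha$ this holds because $\sum_i|\theta_i|t_i\le\varepsilon^2$, and for $S_\alpha$ there is at most one nonzero term.

*Variance.* Call $i\in I$ *active* if $|\theta_i|>t_i/2$, and let $s$ be the number of active indices. Thresholding is $1$-Lipschitz, so $\operatorname{Var}\hat\theta_i\le1/n$ for every $i$. For inactive $i\in I$, Hoeffding's inequality gives
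$$\mathbb E\hat\theta_i^2\le\int_0^\infty4y\,e^{-n(y+t_i/2)^2/2}\,dy\le\frac4ne^{-nt_i^2/8}\le\frac4{n(i+2)^2}.$$
These terms sum to at most $2/n$, so the variance is at most $(s+2)/n$.

For $S_\alpha$ we have $s\le1$. For $K_\alpha$,
$$1\ge\sum_{i\text{ active}}\frac{t_i}{2a_i}=2\varepsilon^2\sum_{i\text{ active}}(\log(i+2))^{2/\alpha}\ge\varepsilon^2s\,\big(\log(s/2+2)\big)^{2/\alpha}.$$
Hence $s\le C\varepsilon^{-2}(\log\frac1\varepsilon)^{-2/\alpha}$.

*Bias.* An active coordinate has bias at most $t_i\le2\min(|\theta_i|,t_i)$ in absolute value. An inactive coordinate has squared bias at most $2\theta_i^2+2\mathbb E\hat\theta_i^2$. Adding the coordinates outside $I$ gives $B^2\le4\varepsilon^2+4/n+\varepsilon^2\le9\varepsilon^2$.

**Part (iii).** Let $K=\{f\in\ell^2:\sum_i i|f_i|\le1\}$, which has $h(\varepsilon)\asymp\varepsilon^{-2/3}$ (Carl, 1981). Let $e_i$ now denote the standard basis. The class contains $0$, and it contains $4b\,e_i$ for every $i\le1/(4b)$.

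Under these two targets, the means of the output coordinate $\mathcal A_i$ differ by at least $2b$. The likelihood ratio of $4b\,e_i$ against $0$ has variance $e^{16nb^2}-1\le32nb^2$ under $0$. By Cauchy–Schwarz,
$$\operatorname{Var}_0\mathcal A_i\ge\frac{4b^2}{32nb^2}=\frac1{8n}.$$
Summing over $i\le1/(4b)$ gives $nV\ge\frac18\lfloor1/(4b)\rfloor\ge c/b$. ∎
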